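# Information Complexity of Unimodal Pseudoboolean Functions of Given Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudoboolean function of $n$ variables is called unimodal if every point other than its minimum has a strictly better neighbour. We say that it has rank at most $k$ if, at every such point, the $k$ best neighbours include one that is closer to the minimum. Rank 1 is the weak nonmonotonicity condition of Antamoshkin and Semenkin, and every unimodal function has rank at most $n$. For each fixed $k$ we find the exact exponent of the worst-case number of evaluations needed to minimize an implicitly given function of rank at most $k$. For $k=1$ the deterministic complexity is $(1/2+o(1))n^2$. It is attained by a form of steepest descent, and randomization saves at most a factor $O(\log n)$. For $k=2$ steepest descent from a random point may need $\Omega(2^n)$ evaluations on average, although $O(n^2\log n)$ suffice for another method. For fixed $k\ge3$ the complexity is $\Theta(n^{k+1})$, with or without randomization. In this last case, for $n$-bit integer values, randomized polynomial running time is possible if and only if NP = RP.

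**Key words:** unimodal pseudoboolean functions, weak nonmonotonicity, local search, black-box complexity, lower bounds.

## 1. Introduction

After the study of monotone pseudoboolean functions by Antamoshkin, Saraev and Semenkin (1990), Antamoshkin and Semenkin (1998) introduced weakly nonmonotone functions, for which the best neighbour of a point is always closer to the minimum. They showed that steepest descent minimizes these functions with at most $n^2-n+2$ evaluations, while for arbitrary unimodal functions their estimate is nearly $2^n$. They also stated that local search realizes the information complexity of the weakly nonmonotone class, but gave no lower bound for other algorithms.

The aim of the present work is to prove that statement, and then to determine the complexity over the whole range between the two classes.

The general end of this range is well understood. Finding a local minimum on the cube takes $\Omega(2^n/\sqrt n)$ evaluations deterministically (Llewellyn, Tovey and Trick, 1989) and $\Theta(2^{n/2}\sqrt n)$ with randomization (Zhang, 2009, following Aldous, 1983, and Aaronson, 2006). Droste, Jansen and Wegener (2006) give exponential black-box bounds for unimodal functions. Long descents were constructed by Horn, Goldberg and Deb (1994), and recent work relates their length to the constraint structure of an explicitly given function (Kaznatcheev and Vazquez Alferez, 2024; Cohen *et al.*, 2026). For the weakly nonmonotone class, the best earlier lower bounds known to us come from the LeadingOnes functions with a hidden permutation, which belong to it. They are $\Omega(n\log n)$ for deterministic and $\Omega(n\log\log n)$ for randomized algorithms (Afshani *et al.*, 2019).

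Our problem is

$$f(X)\longrightarrow\min,\qquad X\in B_2^n=\{0,1\}^n, \tag{1}$$

where the real-valued unimodal function $f$ is accessible only through its values. We classify such functions by *rank*: the number of best neighbours among which a step towards the minimum is guaranteed. The worst-case numbers of evaluations turn out to be as follows.

| Rank at most | Deterministic upper bound | Deterministic lower bound | Randomized lower bound |
|---|---|---|---|
| $1$ | $n(n+1)/2+1$ | $n^2/2-O(n^{3/2})$ | $\Omega(n^2/\log n)$ |
| $2$ | $O(n^2\log n)$ | $n^2/2-O(n^{3/2})$ | $\Omega(n^2/\log n)$ |
| fixed $k\ge3$ | $O(n^{k+1})$ | $\Omega(n^{k+1})$ | $\Omega(n^{k+1})$ |

Thus the exponents are $2,2,4,5,6,\dots$. Steepest descent is optimal in order among deterministic methods at rank 1, but becomes exponential at rank 2, where the problem itself is hardly more difficult. At rank 3 the number of evaluations is still polynomial, but the running time is not, unless NP = RP.

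Section 2 contains the definitions and the constructions of hard functions. Section 3 presents the algorithms and proves the upper and lower estimates. Section 4 discusses what remains open.

## 2. Basic Notions and Auxiliary Results

We write $|X|$ for the number of ones in $X$, and $X\oplus e_i$ for the neighbour of $X$ obtained by inverting coordinate $i$. Distances are Hamming distances, and "better" means having a smaller value.

DEFINITION 1. A function $f$ is *unimodal*, with minimum point $X^*$, if every $X\ne X^*$ has a strictly better neighbour.

This is condition (26) of Antamoshkin and Semenkin (1998). It allows equal values, but excludes constancy sets on which descent gets stuck.

DEFINITION 2. Coordinate $i$ is *wrong* at $X$ if $x_i\ne x_i^*$, and *right* otherwise. The neighbour $X\oplus e_i$ is called *inner* in the first case and *outer* in the second.

DEFINITION 3. A unimodal function has *rank at most $k$* if every $X\ne X^*$ has an inner neighbour $Y$ such that at most $k-1$ outer neighbours $Z$ of $X$ satisfy $f(Z)\le f(Y)$. The class of these functions on $B_2^n$ is denoted by $U_k^n$.

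Equivalently, the $k$ best neighbours include an inner one, however ties are broken. The class $U_n^n$ contains all unimodal functions.

DEFINITION 4. $D_k(n)$ is the least $T$ such that some deterministic algorithm queries $X^*$ within $T$ evaluations for every $f\in U_k^n$. The number $R_k(n)$ is defined in the same way for randomized algorithms that succeed with probability at least $1/2$ on every $f\in U_k^n$.

Clearly $R_k(n)\le D_k(n)$. By Markov's inequality, lower bounds on $R_k(n)$ also hold, up to a constant factor, for the worst-case expected number of evaluations.

**Lemma 1.** *$D_k(n)$ and $R_k(n)$ are nondecreasing in $k$ and in $n$.*

*Proof.* The classes increase with $k$. If $f\in U_k^n$, then $\arctan f(X)+4x_{n+1}$ belongs to $U_k^{n+1}$ and has minimum point $(X^*,0)$. Indeed, inverting the last coordinate is the best move when that coordinate is wrong, and the worst move when it is right. ∎

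REMARK 1. Rank 1 is the condition in Definition 14 of Antamoshkin and Semenkin (1998). They also require nonmonotonicity and, in places, different values. Neither requirement affects our asymptotic bounds. Our hard functions are integer-valued, so multiplying by $2^n$ and adding the binary number $X$ makes them injective without increasing the rank. The extra coordinate of Lemma 1 then makes them nonmonotone.

The first construction supplies functions of rank 1.

DEFINITION 5. Choose a point $X^*$, an ordering $i_1,\dots,i_n$ of the coordinates, a *depth* $h(Y)\in\{0,\dots,n\}$ for each point $Y$, and an *offset* $r(\cdot)\in\{1,\dots,M\}$ for each binary word of length less than $n$. The corresponding *prefix function* is

$$f(Y)=-\sum_{t=1}^{h(Y)}(M+2)^{n-t}a_t(Y),\qquad a_t(Y)=r(y_{i_1},\dots,y_{i_{t-1}})+[y_{i_t}=x^*_{i_t}], \tag{2}$$

where the bracket is 1 if the equality holds and 0 otherwise.

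**Lemma 2.** *Suppose that for every $X\ne X^*$ there is a $t$ such that $i_t$ is wrong at $X$ and $h(X\oplus e_{i_t})\ge t$. Then the prefix function belongs to $U_1^n$ and has minimum point $X^*$.*

*Proof.* Put $Y=X\oplus e_{i_t}$, and let $Z$ be $X$ or an outer neighbour of $X$. Every coordinate in which $Y$ and $Z$ differ is right at $Y$. Let $i_s$ be the first of these, so that $s\le t$. In base $M+2$, each of the first $s-1$ digits of $-f(Z)$ is either zero or equal to the corresponding digit of $-f(Y)$. The $s$th digit is strictly smaller. Hence $f(Y)<f(Z)$. ∎

The construction for $k\ge3$ has two steps. In the first we pass from weights on edges to values at points.

DEFINITION 6. An integer weighting $w$ of the edges of $B_2^N$ is *$k$-admissible* for a vertex $V^*$ if the following hold, with wrong and right directions taken relative to $V^*$.

- (E1) Every $V\ne V^*$ has an edge in a wrong direction such that at most $k-1$ edges at $V$ in right directions are at least as light.
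- (E2) Every edge not incident with $V^*$ shares a vertex with a strictly lighter edge.

We regard a point of $B_2^{2N}$ as $N$ pairs of bits. The *double* of $V\in B_2^N$ is $\overline V=(v_1,v_1,\dots,v_N,v_N)$. The pairs 10 and 01 are *broken*. A broken pair can be *repaired* by inverting either of its bits. If the target point is a double, exactly one of the two repairs moves closer to it.

Let $W$ be an integer exceeding all $|w(e)|$, and let $\mu(V)$ be the least weight of an edge at $V$. Define $f_w$ on $B_2^{2N}$ as follows.

- Put $f_w(\overline V)=2\mu(V)+1$ for $V\ne V^*$, and $f_w(\overline{V^*})=-2W$.
- If $X$ has exactly one broken pair, its two repairs are the doubles of the ends of an edge $e$. Put $f_w(X)=2w(e)$ if the pair is 10, and $f_w(X)=2W$ if it is 01.
- If the set $J$ of indices of broken pairs has at least two elements, put $f_w(X)=2W+\sum_{j\in J}2^j$.

**Lemma 3.** *If $k\ge3$ and $w$ is $k$-admissible, then $f_w\in U_k^{2N}$, with minimum point $\overline{V^*}$.*

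*Proof.* Let $X\ne\overline{V^*}$ have set of broken pairs $J$.

If $|J|\ge3$, the two repairs of the pair $\max J$ are better than $X$ and than all its other neighbours. One of them is inner.

If $|J|=2$, the four repairs are better than $X$ and all other neighbours are worse than $X$. Only two of the repairs are outer.

If $|J|=1$, the two repairs have values below $2W$ and all other neighbours have values above $2W$. One repair is inner. Some repair is better than $X$: this is immediate for the pair 01 or when $e$ is incident with $V^*$, and otherwise (E2) gives an end $V$ of $e$ with $2\mu(V)+1<2w(e)$.

If $X=\overline V$, each edge $e$ at $V$ gives two neighbours of $X$, with values $2w(e)$ and $2W$. Both are inner if the direction of $e$ is wrong, and both are outer otherwise. So (E1) gives the rank condition. The lightest edge gives a neighbour of value $2\mu(V)<f_w(X)$. ∎

The second step turns an arbitrary system of hints about a hidden point into an admissible weighting. The hints need not come from any objective function.

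DEFINITION 7. A *table* is a map $\tau:B_2^m\times\{1,\dots,m\}\to\{1,2,3,4\}$ with $\min_i\tau(A,i)=1$ for every $A$. It is *$k$-guiding* to $A^*$ if every $A\ne A^*$ has a wrong coordinate $i$ such that $\tau(A,i)\le3$ and at most $k-1$ right coordinates $j$ satisfy $\tau(A,j)\le\tau(A,i)$.

Given $\tau$ and $A^*$, take $N=4m+2$. Write the vertices of $B_2^N$ as $(Y,Z)$, where $Y$ consists of $m$ pairs and $Z=(b,G,H)\in B_2^2\times B_2^m\times B_2^m$. Put

$$V^*=(\overline{A^*},0),\qquad Z^1=(10,0,0),\qquad Z^2=(11,0,0).$$

Assign preliminary weights by the following rules.

- (a) In the layer $Z=0$, the edge from $\overline A$ that changes its $i$th pair to 10 has weight $\tau(A,i)$. The edge that changes this pair to 01 has weight 4.
- (b) In the layer $Z=0$, if $Y$ has $\beta\ge2$ broken pairs, the two edges repairing the first of them have weight $\beta+3$.
- (c) The edge from $(Y,0)$ to $(Y,Z^1)$ has weight 0 if $Y$ has a broken pair, and weight 4 otherwise.
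- (d) The edge from $(Y,Z^1)$ to $(Y,Z^2)$ has weight $2|Y|-4m-2$.
- (e) At $(Y,Z^2)$ with $Y\ne0$, the edge clearing the first one of $Y$ has weight $2|Y|-4m-3$.
- (f) At $(Y,Z)$ with $Z\notin\{0,Z^1,Z^2\}$, the edge clearing the first one of $Z$ has weight $m+3+|Z|$.
- (g) All remaining edges have weight $3m+6$, which exceeds all the weights above.

These weights lead down to $(0,Z^2)$. We join this vertex to $V^*$ by a path too long to be followed. Hidden random paths go back to Aldous (1983), and we keep the path simple with a clock, as in Zhang (2009).

Let $L=2^m-1$, and let $G_0=0,G_1,\dots,G_L$ be the reflected Gray code, a Hamiltonian path of $B_2^m$. Put $H_0=0$ and take any words $H_1,\dots,H_L\in B_2^m$. The path starts at $(0,Z^2)$ and has $L+2$ stages. Words are always changed by inverting the differing bits from left to right.

- In stage $t\le L$, change $G$ from $G_{t-1}$ to $G_t$, and then $H$ from $H_{t-1}$ to $H_t$.
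- In stage $L+1$, change $Y$ from $0$ to $\overline{A^*}$.
- In stage $L+2$, clear $b$, then $H$, then $G$.

The path is simple and ends at $V^*$. All its vertices except the two ends have $G\ne0$. Replace the weight of its $j$th edge by $-4m-2-j$, which is less than every preliminary weight. Call the resulting weighting $w$. All its weights are less than $W=4^{m+3}$ in absolute value.

**Lemma 4.** *If $k\ge3$ and $\tau$ is $k$-guiding to $A^*$, then $w$ is $k$-admissible for $V^*$, for every choice of $H_1,\dots,H_L$.*

*Proof.* We check (E1) at $(Y,Z)\ne V^*$. Clearing a bit of $Z$ is always a move in a wrong direction.

1. If $Z\notin\{0,Z^1,Z^2\}$, take the vertex's own edge (f). Only path edges can be as light, and there are at most two of them.
2. If $Z=Z^2$, take the edge (d). The only other edge as light is the vertex's own edge (e) or, when $Y=0$, the first path edge.
3. If $Z=Z^1$, take the edge (c). The only other edge as light is (d).
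4. Let $Z=0$ and let $Y$ have $\beta\ge1$ broken pairs. The edge (c) and the two repairs of the first broken pair have weights at most $\beta+3$. Every other edge at the vertex has weight at least $\beta+4$. One of the two repairs is in a wrong direction.
5. Let $Z=0$ and $Y=\overline A$, with $A\ne A^*$. All edges of weight at most 3 carry entries of $\tau$, so (E1) follows from Definition 7.

We turn to (E2). Each path edge except the last is followed by a lighter one. Now consider the edges off the path.

An edge (a) or (b) meets an edge (c) of weight 0. An edge (c) meets an edge (d), whose weight is negative. An edge (d) meets a lighter edge (e) or the first path edge. An edge (e) meets a lighter edge (d) at its end with smaller $|Y|$. An edge (f) meets a lighter edge at its end with smaller $|Z|$, namely that end's own edge (f), (c) or (d). Finally, every vertex has an edge lighter than the edges (g). ∎

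The next lemma shows that the function $f_w$, although unimodal, gives an algorithm almost no help beyond the table.

**Lemma 5.** *Let $k\ge3$ and $T<2^m$. Suppose an algorithm succeeds on $U_k^{8m+4}$ within $T$ evaluations with probability at least $1/2$. Then there is a randomized procedure which, given any table, reads at most $T$ entries and outputs at most $T$ points of $B_2^m$. If the table is $k$-guiding to $A^*$, the output contains $A^*$ with probability at least*

$$\tfrac12-2T(m+1)2^{-m}. \tag{3}$$

*Apart from running the algorithm, the procedure takes time polynomial in $m$ and $T$.*

*Proof.* Define $f^t$ in the same way as $f_w$, but use only the first $t$ stages of the path and give no special value to $\overline{V^*}$. This function does not involve $A^*$.

In the weighting for $f^t$, we have $\mu(Y,0)=1$ if $Y$ is a double and $\mu(Y,0)=0$ otherwise, whatever the table is. So a value of $f^t$ can be computed in polynomial time from $H_1,\dots,H_t$ and at most one table entry.

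Say that a query $X$ *touches* a vertex $V$ if $X$ is within distance 1 of $\overline V$. A query touches at most two vertices, and if it touches two, they are adjacent.

The procedure draws $H_1,H_2,\dots$ independently and uniformly as they are needed. It runs the algorithm for at most $T$ queries, answering the $t$th query $X^t$ by $f^t(X^t)$. It outputs every $A$ such that some query touches a vertex of the form $(\overline A,Z)$. Each query contributes at most one point.

For the analysis, draw all of $H_1,\dots,H_L$. By Lemmas 3 and 4, $f_w\in U_k^{8m+4}$. The answer $f^t(X^t)$ can differ from $f_w(X^t)$ only if $X^t$ touches an end of a path edge from a stage after $t$. If that stage is $L+2$, then $A^*$ is output.

An end of an edge from stages $t+1,\dots,L+1$ has $G=G_s$ for some $s\ge t$. Its $H$-part is $H_t$ if $s=t$. If $s>t$, its $H$-part is one of the at most $m+1$ words formed by a prefix of $H_s$ and the complementary suffix of $H_{s-1}$. Each of these words is uniform and independent of $X^t$, because $X^t$ depends only on $\tau$, on $H_1,\dots,H_{t-1}$ and on the algorithm's random choices. The $G$-part of a touched vertex determines $s$. Hence $X^t$ touches such an end with probability at most $2(m+1)2^{-m}$.

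Suppose that this happens for no $t$ and that $A^*$ is not output. Then the simulation is a true run on $f_w$ that never queries $\overline{V^*}$. Such a run has probability at most $1/2$, which gives (3). ∎

We also use three known facts.

**Lemma 6** (Grünbaum, 1960). *A half-space whose boundary passes through the centre of gravity of a convex body contains at most a fraction $1-1/e$ of its volume.*

**Lemma 7** (Evdokimov, 1969). *There is a constant $\gamma>0$ such that every cube $B_2^m$ contains an induced path with at least $\gamma2^m$ edges.*

**Lemma 8** (Valiant and Vazirani, 1986). *Suppose a randomized polynomial-time algorithm finds, with probability at least $1/3$, the satisfying assignment of every 3-CNF formula that has exactly one. Then NP = RP.*

## 3. Algorithms and Their Efficiency

By *steepest descent* we mean moving to a best neighbour for as long as this improves the value. At rank 1 an inverted coordinate never has to be examined again, which suggests the following scheme.

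**Algorithm 1.**

1. Choose any $X$, compute $f(X)$, and put $F=\{1,\dots,n\}$.
2. Compute $f(X\oplus e_i)$ for all $i\in F$. If none of these values is less than $f(X)$, stop.
3. Take $i\in F$ giving the least value, replace $X$ by $X\oplus e_i$, delete $i$ from $F$, and go to 2.

**Theorem 1.** *Algorithm 1 minimizes every $f\in U_1^n$ with at most $n(n+1)/2+1$ evaluations, and*

$$D_1(n)\ge n^2/2-O(n^{3/2}).$$

*Proof.* By induction, all coordinates outside $F$ are right. Indeed, if $X\ne X^*$, its best neighbours are inner and improving, so step 3 corrects a wrong coordinate. The number of evaluations is at most $1+n+(n-1)+\dots+1$.

For the lower bound, let $n$ be large. We may assume that the algorithm keeps making queries and never repeats one.

*The adversary.* We build a prefix function with $M=1$ while answering the queries. The coordinates $i_1,i_2,\dots$ and their values in $X^*$ are *fixed* one at a time, and the other coordinates are *free*. Let $Q$ be the set of points queried so far. A new query gets depth equal to the current number of fixed coordinates. This determines its value by (2).

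Call $X$ *settled* if some fixed coordinate $i_s$ is wrong at $X$ and $X\oplus e_{i_s}$ was outside $Q$ when $i_s$ was fixed. Call a free coordinate $i$ *open* at $X$ if $X\oplus e_i\notin Q$, and let $u(X)$ be the number of open coordinates. Following the method of Erdős and Selfridge (1973), put

$$\Psi=\sum 2^{-u(X)},$$

where the sum is over the unsettled points within distance 1 of $Q$.

Fixing $i$ affects only the terms for which $i$ is open. Such a term disappears if $i$ becomes wrong at $X$, and doubles otherwise. We always choose $x_i^*$ so that the disappearing terms carry at least half of the affected sum. Thus fixing a coordinate never increases $\Psi$.

Let $\ell=\lceil\log_2(n^2(n+1))\rceil+1$. After each answer, as long as some unsettled point has $u\le\ell$, we fix a coordinate open at such a point. The game ends as soon as $n-\ell$ coordinates are fixed or $n^2$ queries have been answered.

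The sum $\Psi$ has at most $n^2(n+1)\le2^{\ell-1}$ terms. Before a query every unsettled point has $u>\ell$, so just after it $\Psi\le1/2$. Consequently $\Psi\le1/2$ throughout. During the game more than $\ell$ coordinates are free, so an unsettled point with $u\le\ell$ has a neighbour in $Q$ and is counted in $\Psi$. It therefore has $u\ge1$, and the rule can be carried out.

At the end, fix the remaining coordinates without increasing $\Psi$, and put $h=n$ outside $Q$. Now $u=0$ everywhere, so $\Psi\le1/2$ means that all points within distance 1 of $Q$ are settled. In particular $X^*\notin Q$. A point $X\ne X^*$ farther from $Q$ is settled by any of its wrong coordinates. A point settled by $i_s$ has $h(X\oplus e_{i_s})\ge s$. By Lemma 2, the answers agree with a function in $U_1^n$ whose minimum has not been queried.

*Counting the queries.* It remains to bound $|Q|$ from below when $n-\ell$ coordinates were fixed during the game. At the $t$th fixing, the disappearing terms sum to at least $2^{-\ell-1}$, so one of them is at least $2^{-2\ell}$. Let $X^t$ be the corresponding point. It is settled at this step, and just before the step $u(X^t)\le2\ell$. The points $X^t$ are distinct.

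Let $\nu_t$ be the number of coordinates among $i_1,\dots,i_{t-1}$ that are wrong at $X^t$. Let $I_t$ consist of these coordinates and of those that are free but not open at $X^t$ just before step $t$. Since $X^t$ was then unsettled, $X^t\oplus e_j\in Q$ for all $j\in I_t$. Moreover,

$$|I_t|\ge n-t+1-2\ell+\nu_t.$$

Form a graph $\Gamma_t$ on the coordinates, with an edge $\{a,b\}$ for each $s<t$ such that $X^s=X^t\oplus e_a\oplus e_b$. The point $X^t\oplus e_j$ is adjacent to an earlier $X^s$ only if $j$ is a non-isolated vertex of $\Gamma_t$. Let $c_t$ be the number of components containing an edge. The number of non-isolated vertices is at most $c_t$ plus the number of edges.

Consider the edge arising from $X^s$. The coordinate $i_s$ is wrong at $X^s$. For at most $\nu_t$ edges it is also wrong at $X^t$. For each remaining edge, $i_s$ is an end of that edge and lies outside $I_t$, and these ends are distinct. So at most $\nu_t+c_t$ non-isolated vertices belong to $I_t$. Counting each query at the first $X^t$ adjacent to it gives

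$$|Q|\ge\sum_{t=1}^{n-\ell}(n-t+1-2\ell-c_t). \tag{4}$$

Two edges in different components of $\Gamma_t$ correspond to points $X^s,X^{s'}$ at distance 4. Exactly six points are at distance 2 from both. Hence $\sum_t\binom{c_t}{2}\le6\binom n2$, and the Cauchy–Schwarz inequality gives $\sum_tc_t\le n+\sqrt6\,n^{3/2}$. Substituting this into (4) proves the theorem. ∎

In particular, the original algorithm of Antamoshkin and Semenkin is within a factor $2+o(1)$ of the best deterministic one. Random search cannot do much better.

**Theorem 2.** *For all sufficiently large $n$, we have $R_1(n)\ge n^2/(1600\ln n)$.*

*Proof.* Put $p=16(\ln n)/n$, $T=\lfloor n/(100p)\rfloor$ and $M=2^n$, and use the natural order of coordinates. Choose $X^*$ and all offsets independently and uniformly. Independently of them, put each point in a set $S$ with probability $p$. Let $g$ be the prefix function with depth $n$ on $S$ and depth 0 elsewhere.

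Call $X\ne X^*$ *exposed* if it has no inner neighbour in $S$. Obtain $f$ from $g$ by also giving depth $n$ to all neighbours of exposed points. By Lemma 2, $f\in U_1^n$.

Fix a deterministic algorithm making $T$ distinct queries, and first run it on $g$. Call a query in $S$ a *hit*. The expected number of hits is $pT\le n/100$, so with probability at least $0.9$ there are at most $n/10$ hits.

Modify the answers temporarily by replacing each digit $a_t=M+1$ with 1. This changes the run only if some prefix of a hit has offset $M$, which has probability at most $nT/M=o(1)$.

In the modified run, a prefix met for the first time produces a digit that is uniform on $\{1,\dots,M\}$ and independent of $X^*$ and of the past. The same prefix followed by the same bit repeats this digit. If it is followed by the other bit, the digit changes by $\pm1$ modulo $M$, and the sign is determined by one bit of $X^*$. A new hit branches away from the tree of earlier hits at just one position. Thus the answers can be generated by reading at most one new bit of $X^*$ per hit, and the unread bits remain independent and uniform.

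While there have been at most $n/10$ hits, at least $0.9n$ bits are unread. By Hoeffding's inequality, the next query is then within distance $n/4+1$ of $X^*$ with probability $e^{-\Omega(n)}$. So, with probability at least $0.9-o(1)$, all queries in the run on $g$ are farther than $n/4+1$ from $X^*$.

Next condition on $X^*$, the offsets, and the membership in $S$ of the first $j-1$ queries. These determine the $j$th query. Let $X$ be a neighbour of this query that is not adjacent to any earlier query. The neighbours of $X$ still belong to $S$ independently with probability $p$. If $X$ is at distance at least $n/4$ from $X^*$, it is exposed with probability at most $(1-p)^{n/4}\le n^{-4}$. At most $nT$ points $X$ arise in this way.

Hence, with probability at least $0.9-o(1)$, no query equals $X^*$ or is adjacent to an exposed point. The run on $f$ then coincides with the run on $g$ and fails. Averaging over the random choices extends this conclusion to randomized algorithms, so $R_1(n)>T$. ∎

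Local search loses its efficiency as soon as the correct move is allowed to be second best.

**Theorem 3.** *For every $n\ge5$ there is a function in $U_2^n$ on which steepest descent from a uniformly random point makes at least $\gamma2^{n-8}$ steps on average. Here $\gamma$ is the constant of Lemma 7.*

*Proof.* Put $m=n-4$ and $W=2^m$. Take an induced path $P_0=0,P_1,\dots,P_L$ in $B_2^m$ with $\gamma2^m\le L<W$. Write $X=(\sigma,Y)$ with $\sigma\in B_2^4$, and let $\sigma_j$ consist of $j$ ones followed by $4-j$ zeros. The *special* points and their values are as follows.

| Point | Value |
|---|---|
| $(\sigma_0,Y)$ | $\lvert Y\rvert$ |
| $(\sigma_1,Y)$, with $Y$ off the path | $W$ |
| $(\sigma_1,P_t)$ | $4W-2t-1$ |
| $(\sigma_2,P_t)$ | $4W-2t$ |
| $(\sigma_3,0)$ | $5W$ |
| $(\sigma_4,Y)$ | $6W+\lvert Y\rvert$ |

Every other point has value $7W+|X|$. We check Definitions 1 and 3 with $X^*=0$.

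At a special point $X\ne0$ with $\sigma\ne\sigma_2$, all best neighbours are inner and improving. At $(\sigma_2,P_t)$ the inner neighbour $(\sigma_1,P_t)$ is improving. Since the path is induced, the only other neighbour that can be as good is $(\sigma_2,P_{t+1})$.

At a non-special point, every inner neighbour is better than the point itself and than all non-special outer neighbours. If $\sigma\ne\sigma_2$, the only possible special outer neighbour is $(\sigma_{|\sigma|+1},Y)$. If $\sigma=\sigma_2$, the inner neighbour $(\sigma_1,Y)$ has value $W$ and is strictly best. So the rank is at most 2.

With probability $1/16$ the initial point has $\sigma=\sigma_4$. Steepest descent then reaches $(\sigma_4,0)$, moves to $(\sigma_3,0)$, and visits all of $(\sigma_2,P_0),\dots,(\sigma_2,P_L)$. ∎

For higher ranks we use each neighbourhood as a constraint on $X^*$. A *trial* at $X$ consists of evaluating $X$ and its $n$ neighbours. If no neighbour is better, then $X=X^*$. Otherwise let $I$ be the set of directions of $k$ best neighbours. The trial returns the clause

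$$\bigvee_{i\in I}(z_i\ne x_i). \tag{5}$$

For $f\in U_k^n$, this clause is true at $Z=X^*$ and false at $Z=X$.

This is a form of the trial-and-error model of Bei, Chen and Zhang (2013). The next scheme is the standard one when violated constraints are revealed in full (see Ivanyos *et al.*, 2014).

**Algorithm 2.**

1. Start with an empty list of clauses.
2. Choose $X$ satisfying all listed clauses, and make a trial at $X$.
3. If $X=X^*$, stop. Otherwise add the clause (5) to the list and go to 2.

**Theorem 4.** *For $1\le k\le n$, Algorithm 2 minimizes every $f\in U_k^n$ with at most $(n+1)2^k\binom nk$ evaluations. For $3\le k\le n$,*

$$\frac n{144}\Big(\frac n{72k}\Big)^k\le R_k(n)\le D_k(n)\le(n+1)\Big(\frac{2en}k\Big)^k. \tag{6}$$

*Proof.* The point $X^*$ satisfies all listed clauses, so step 2 is always possible. Each unsuccessful trial gives a new clause. There are $2^k\binom nk\le(2en/k)^k$ clauses on $k$ distinct variables, and some of them are false at $X^*$. This proves the upper bounds.

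If $n<36k$, the left side of (6) is less than $(k/4)2^{-k}<1$. So let $n\ge36k$, and put

$$m=\lfloor(n-4)/8\rfloor,\qquad \ell=\lfloor m/(4k)\rfloor,\qquad q=m-k(2\ell-1).$$

Then $m\ge n/9\ge4k\ge12$, $\ell\ge m/(8k)$ and $q\ge m/2$. By Lemma 1 it suffices to bound $T=R_k(8m+4)$.

Divide $A\in B_2^m$ into $k$ blocks of length $2\ell-1$ and a tail $C\in B_2^q$. On the variables $u_1,\dots,u_{\ell-1},v_1,\dots,v_\ell$ of each block impose the equations

$$v_a=u_{a-1}-u_a\quad(a=1,\dots,\ell),\qquad\text{where } u_0=1,\ u_\ell=0. \tag{7}$$

Each equation involves at most three variables. A block has exactly $\ell$ Boolean solutions, one for each position of the single one among $v_1,\dots,v_\ell$. (Bei, Chen and Zhang also use blocks with a single one in their lower bound for hidden formulas.) Denote the points satisfying all the equations by $(\alpha,C)$, where $\alpha\in\{1,\dots,\ell\}^k$ lists these positions.

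Define a table $\tau_0$ as follows, with all unspecified entries equal to 4.

- If $A$ violates an equation, the variables of the first violated equation get entry 1.
- If $A=(\alpha,C)$, the variable $v_{\alpha_j}$ of block $j$ gets entry 1 for $j=1$, and entry 3 for $j=2,\dots,k$.

Choose $A^*=(\alpha^*,C^*)$ uniformly. For each $C\ne C^*$, choose uniformly a tail coordinate in which $C$ and $C^*$ differ, and change its entry at $(\alpha^*,C)$ to 2. Call the resulting table $\tau$.

This table is $k$-guiding to $A^*$. A violated equation contains a wrong coordinate. At $(\alpha,C)$ with $\alpha\ne\alpha^*$, one of the $k$ marked variables is wrong. At $(\alpha^*,C)$ with $C\ne C^*$, the entry 2 belongs to a wrong coordinate, and only one other entry is as small.

Suppose that $T<2^m$. Take the procedure of Lemma 5 and fix its random choices. On $\tau_0$ it reads at most $T$ entries and outputs at most $T$ points, none of which depends on $A^*$. By symmetry among the tail coordinates, a given entry is changed in $\tau$ with probability at most $1/(q\ell^k)$. A given point equals $A^*$ with probability at most $2^{-q}\ell^{-k}\le1/(q\ell^k)$. So on $\tau$ the procedure outputs $A^*$ with probability at most $2T/(q\ell^k)$.

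Since $m\ge12$, we have $q\ell^k\le m2^{m/4}\le2^m/(m+1)$. Comparison with (3) gives

$$\frac12\le\frac{2T}{q\ell^k}+\frac{2T(m+1)}{2^m}\le\frac{4T}{q\ell^k}.$$

Thus $T\ge q\ell^k/8$, which is also true if $T\ge2^m$. Finally, $q\ge n/18$ and $\ell\ge n/(72k)$. ∎

For $k=2$ Algorithm 2 needs $O(n^3)$ evaluations, and here a substantial improvement is possible. Let $s(X)\in\{-1,1\}^n$ have coordinates $s_i(X)=2x_i-1$. With the clause (5) for $I=\{i,j\}$ associate the linear form

$$\lambda(p)=-s_i(X)p_i-s_j(X)p_j,\qquad p\in\mathbb R^n. \tag{8}$$

A point $Z$ satisfies the clause exactly when $\lambda(s(Z))\ge0$.

We choose trials by the centre of gravity, as in the sorting method of Alon, Moran and Moran (2026); see also the average-height method of Bei, Chen and Zhang (2013). The additional difficulty here is that the feasible set can lose dimension.

**Algorithm 3.**

1. Put $K=[-1,1]^n$.
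2. Find the centre of gravity $c$ of $K$ within its linear span $E$, and a vector $v\in E$ with no zero coordinate.
3. Define $X$ by $s_i(X)=\operatorname{sign}c_i$ if $c_i\ne0$, and $s_i(X)=\operatorname{sign}v_i$ otherwise. Make a trial at $X$ with $k=2$.
4. If $X=X^*$, stop. Otherwise replace $K$ by $K\cap\{\lambda\ge0\}$, with $\lambda$ from (8), and go to 2.

**Theorem 5.** *For $n\ge2$, Algorithm 3 minimizes every $f\in U_2^n$ with at most $n(n+1)\big(1+2.2\ln(n+1)\big)$ evaluations.*

*Proof.* The set $K$ always contains $0$ and $s(X^*)$, so the vector $v$ exists. Since $K$ is the intersection of a polyhedral cone with the cube, its span $E$ is defined by those collected forms that vanish on all of $K$. Each such equation reads $s_i(X^*)p_i=s_j(X^*)p_j$.

Hence the coordinates fall into $d=\dim E$ classes, and $E$ is parametrized by $p_i=s_i(X^*)t_a$ for $i$ in class $a$, with $t\in\mathbb R^d$. In particular, step 3 gives $s(X)\in E$.

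The hyperplanes $t_a=0$ and $t_a=\pm t_b$ divide $E\cap[-1,1]^n$ into $2^dd!$ closed simplices of equal volume, which we call *cells*. The set $K$ is a union of cells. Let $\nu(K)\ge1$ be their number, and let $K'$ be the set obtained after an unsuccessful trial.

Suppose first that $\dim K'=d$. We have $\lambda(c)=-|c_i|-|c_j|\le0$. Also $\lambda(s(X))=-2$, so $\lambda$ is not identically zero on $E$. As $K'\subset K\cap\{\lambda\ge\lambda(c)\}$, Lemma 6 gives

$$\nu(K')\le(1-1/e)\,\nu(K).$$

Now suppose that $\dim K'<d$. We claim that $\nu(K')\le\nu(K)$. Each of the forms $p_i$ and $p_i\pm p_j$ has constant sign, possibly zero, on the relative interior of a cell. The cell is cut out of $[-1,1]^n$ by the corresponding weak inequalities and equations.

Take a relative interior point of a cell of $K'$, and a cell of $K$ containing this point. By the description just given, the latter cell contains the whole of the former. Two different cells of $K'$ cannot lie in the same cell of $K$, because one of these forms takes strictly opposite signs on their relative interiors. This proves the claim.

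The dimension drops at most $n-1$ times. Initially $\nu(K)=2^nn!\le(n+1)^n$, and $1/\ln\frac e{e-1}<2.2$. So there are at most $n+2.2\,n\ln(n+1)$ trials, including the last one. Each costs $n+1$ evaluations. ∎

COROLLARY 1. For fixed $k$,

$$\lim_{n\to\infty}\frac{\log D_k(n)}{\log n}=\lim_{n\to\infty}\frac{\log R_k(n)}{\log n}=\begin{cases}2,&k=1,2,\\ k+1,&k\ge3.\end{cases}$$

For large $n$, uniformly in $1\le k\le n$, both $\log D_k(n)$ and $\log R_k(n)$ are $\Theta\big(k\log(2n/k)\big)$. In particular, for $k=k(n)$ the complexity is polynomial if and only if $k$ is bounded.

*Proof.* For $k\le2$, use Theorems 2 and 5 and Lemma 1. For $3\le k\le n/144$, use (6). For larger $k$, Lemma 1 and (6) give the lower bound $2^{\Omega(n)}$, and exhaustive search gives the upper bound $2^n$. ∎

Finally we take into account the computation between evaluations. An evaluation counts as one step.

**Theorem 6.** *Consider integer-valued functions with $|f|<2^n$. Those in $U_2^n$ can be minimized in deterministic polynomial time. For each fixed $k\ge3$, those in $U_k^n$ can be minimized by a randomized polynomial-time algorithm, with success probability at least $1/2$, if and only if NP = RP.*

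*Proof.* For fixed $k$, Algorithm 2 solves polynomially many satisfiable instances of $k$-SAT. This takes polynomial time when $k=2$. If NP = RP, it takes randomized polynomial time, with total error at most $1/2$, for every fixed $k$.

Conversely, suppose that a randomized polynomial-time algorithm exists for some $k\ge3$. Take a 3-CNF formula on $m$ variables with a unique satisfying assignment $A^*$. For $A\ne A^*$, put $\tau(A,i)=1$ if variable $i$ occurs in the first clause violated by $A$, and $\tau(A,i)=4$ otherwise. Put $\tau(A^*,i)=1$ for all $i$. This table is 3-guiding to $A^*$, and its entries are computable from the formula in polynomial time.

With $n=8m+4$, the associated functions satisfy $|f_w|\le2^{2m+7}+2^{4m+3}<2^n$. So the proof of Lemma 5 applies to the given algorithm, which we stop if it exceeds its time bound. Here $T$ is polynomial in $m$. We obtain in polynomial time a list that contains $A^*$ with probability at least $1/2-o(1)$. Testing the listed points finds $A^*$, and small $m$ can be handled by exhaustive search. By Lemma 8, NP = RP. ∎

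REMARK 2. The use of a simulator that may fail once a solution has been found is due, in this setting, to Bei, Chen and Zhang (2013). Our reduction does not produce a program that computes $f_w$ everywhere, since the end of the hidden path depends on $A^*$. Theorem 6 therefore concerns implicitly given functions. It does not conflict with the result of Johnson, Papadimitriou and Yannakakis (1988) that polynomial local search problems are not NP-hard unless NP = coNP.

## 4. Concluding Remarks

The rank gives a scale that runs from the weakly nonmonotone functions to all unimodal ones. At rank 1, Algorithm 1 is unimprovable among deterministic methods, even in its leading constant. At rank 2, steepest descent may examine a constant fraction of the cube, although the information it sees is enough for a nearly quadratic method. At every fixed higher rank, collecting clauses is optimal up to a constant factor. For the user of a simulation model, this means that keeping the constraints learned from earlier neighbourhoods can replace exponentially many evaluations by polynomially many.

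Two logarithmic gaps remain. We have not determined the exact order of $R_1(n)$, which lies between $n^2/\log n$ and $n^2$, or that of $D_2(n)$, which lies between $n^2$ and $n^2\log n$. Both gaps affect $R_2(n)$. Our lower bounds also use general functions, and we do not know whether they persist for polynomials of bounded degree.

## References

Aaronson, S. (2006). Lower bounds for local search by quantum arguments. *SIAM Journal on Computing*, **35**(4), 804–824.

Afshani, P., M. Agrawal, B. Doerr, C. Doerr, K.G. Larsen and K. Mehlhorn (2019). The query complexity of a permutation-based variant of Mastermind. *Discrete Applied Mathematics*, **260**, 28–50.

Aldous, D. (1983). Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, **11**(2), 403–413.

Alon, N., S. Moran and S. Moran (2026). Sorting from counterexamples. arXiv:2608.21579.

Antamoshkin, A.N., V.N. Saraev and E.S. Semenkin (1990). Optimization of unimodal monotone pseudoboolean functions. *Kybernetika*, **26**(5), 432–442.

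Antamoshkin, A., and E. Semenkin (1998). Local search efficiency when optimizing unimodal pseudoboolean functions. *Informatica*, **9**(3), 279–296.

Bei, X., N. Chen and S. Zhang (2013). On the complexity of trial and error. In *Proceedings of STOC 2013*. arXiv:1205.1183.

Cohen, D.A., P.G. Jeavons, A. Kaznatcheev, M. van Marle and S. Vazquez Alferez (2026). Binary constraints on one additional variable can create exponential ascents for local search. arXiv:2605.12425.

Droste, S., T. Jansen and I. Wegener (2006). Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems*, **39**(4), 525–544.

Erdős, P., and J.L. Selfridge (1973). On a combinatorial game. *Journal of Combinatorial Theory, Series A*, **14**, 298–301.

Evdokimov, A.A. (1969). On the maximal length of a chain in the unit $n$-dimensional cube. *Matematicheskie Zametki*, **6**(3), 309–319 (in Russian).

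Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, **10**(4), 1257–1261.

Horn, J., D.E. Goldberg and K. Deb (1994). Long path problems. In *Parallel Problem Solving from Nature III*, Springer, 149–158.

Ivanyos, G., R. Kulkarni, Y. Qiao, M. Santha and A. Sundaram (2014). On the complexity of trial and error for constraint satisfaction problems. In *Proceedings of ICALP 2014*. arXiv:1406.5336.

Johnson, D.S., C.H. Papadimitriou and M. Yannakakis (1988). How easy is local search? *Journal of Computer and System Sciences*, **37**(1), 79–100.

Kaznatcheev, A., and S. Vazquez Alferez (2024). When is local search both effective and efficient? arXiv:2410.02634.

Llewellyn, D.C., C. Tovey and M. Trick (1989). Local optimization on graphs. *Discrete Applied Mathematics*, **23**(2), 157–178.

Valiant, L.G., and V.V. Vazirani (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, **47**, 85–93.

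Zhang, S. (2009). Tight bounds for randomized and quantum local search. *SIAM Journal on Computing*, **39**(3), 948–977.
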